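\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\lo}{\underline\sigma}
\newcommand{\up}{\overline\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Nash equilibria and risk premia in a commodity game\\ with exponential utilities and volatilities controlled in a band}
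\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of A\"id, Bonesini, Callegaro and Campi, a producer and a consumer with market power control the drift and the volatility of their rates and exchange a forward contract. We study this game under the preferences that those authors set aside for technical reasons, namely exponential utility of the total profit. We require each volatility to stay in a compact band of $(0,\infty)$. For any horizon, risk aversions and forward position, we prove that a pure open-loop Nash equilibrium exists on the Brownian filtration, provided the lower ends of the bands are small enough. For general smooth payoffs that have bounded derivatives and are concave in the player's own state, all bands are allowed and the equilibrium is unique. No monotonicity or potential structure is assumed. The proof rests on a H\"older gradient estimate for a parabolic system whose diffusion coefficients depend on the gradients of both players' unknowns. We then expand the payoffs of all equilibria for small noise. In a symmetric market with small noise and large adjustment costs, we show that the cost of controlling volatility can reverse the sign of the forward risk premium.
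\end{abstract}

\textbf{MSC2020 subject classification}: 91A15, 35K59, 60H30, 91G30.

\section{Introduction}

This paper is about the forward price on which a large producer and a large consumer of a commodity agree when both can spend money to change the uncertainty of their activity. The question was raised by \citet{ABCC}, following \citet{AV} and \citet{ACC}. In their model each firm controls the drift and the volatility of its own rate, the spot price is an affine function of the two rates, and the forward contract is priced by indifference at a Nash equilibrium.

The natural criterion for such firms is the expected utility of total profit. \citet[Section 2.1]{ABCC} observe that exponential utility combined with volatility control leads to equations of Monge--Amp\`ere type. They penalize instead the variance of the forward position alone. The game becomes linear-quadratic, but the firms become speculators, who ignore the risk in their physical business. In the numerical experiments of that paper, the risk premium is positive when the producer is the more risk-averse party, at both levels of the volatility costs considered. The authors expect that, for firms which do hedge, the sign would simply be the opposite one. We return to the exponential utility game, construct its equilibria, and test this expectation.

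The first difficulty is existence. Risk-sensitive games in which only the drift is controlled lead to semilinear systems, for which there is a rich theory; see \citet{BF}, \citet{EKH}, \citet{XZ} and recently \citet{Wang}. With volatility control, the maximum principle gives a multidimensional forward-backward SDE whose forward diffusion coefficient depends on the backward martingale integrand. The nondegenerate theory of \citet{Del} excludes this dependence. The results we know that allow it on an arbitrary horizon use a scalar backward component \citep{MPY,MWZZ}, a linear-quadratic structure \citep{SY}, or monotonicity \citep{PW,BH}. \citet{MZZ}, who obtain local well-posedness for mean field games with volatility control, point out that the dependence is a serious obstacle even in small time. Our system has four backward components, and the two players weigh the future under different endogenous measures.

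\paragraph{Mathematical results.}
We make one change to the strategy sets of \citet{ABCC}: the volatility of player $i$ takes values in a band $[\lo_i,\up_i]\subset(0,\infty)$, which may be arbitrarily wide. Our main result, Theorem \ref{thm:main}, concerns two-player games with smooth payoffs that are concave in the player's own state.
\begin{itemize}
\item If the payoffs have bounded derivatives, there is exactly one open-loop Nash equilibrium, for every horizon, all risk aversions and all bands.
\item For a class of payoffs of quadratic growth, which contains those of \citet{ABCC}, an equilibrium exists for every horizon and all risk aversions once the $\lo_i$ are small enough. Some restriction on the $\lo_i$ is necessary. We do not prove uniqueness in this case.
\end{itemize}
The equilibrium is in pure strategies, is adapted to the Brownian filtration, and is given in feedback form by a classical solution of a quasilinear parabolic system.

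The main new ingredient is Proposition \ref{prop:grad}. In suitable unknowns, the producer's adjoint function solves, to leading order and after time reversal,
\[
\partial_t w=a(\partial_1w)\,\partial_{11}w+b(t,x)\,\partial_{22}w .
\]
The coefficient $b$ is set by the opponent, and we know nothing about it except its bounds. We observe that the derivative $\partial_2w$ in the \emph{opponent's} direction solves a divergence form equation, and that $\partial_1w$ solves a second one, with a source controlled by the first. This gives a $C^{1,\alpha}$ estimate that does not depend on the regularity of the opponent's strategy. Finding divergence form equations for first derivatives is a classical device for planar elliptic equations and for parabolic equations in one space variable. See \citet{And} for these results of Morrey, Nirenberg and Kruzhkov, and for the difficulty of extending them to parabolic equations in the plane.

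\paragraph{Economic insights.}
Theorem \ref{thm:exp} gives the second order small-noise expansion of the payoffs and of the expected spot price. It holds for every Nash equilibrium of the commodity game, so no selection is involved. In the symmetric market used in the numerics of \citet{ABCC}, and for small noise, we prove that a forward agreement exists and compute its risk premium to leading order (Theorem \ref{thm:agree}). If moreover adjustment costs are large and the firms differ only in risk aversion, Corollary \ref{cor:sign} determines the sign. When volatility control is cheap relative to risk aversion, the more risk-averse firm pays the premium, as \citet{ABCC} expected. When it is expensive, that firm \emph{receives} the premium. The reason for the switch is that a forward position induces the counterparty to stabilize its own rate. This channel is absent from models with exogenous risk, such as those of \citet{Hir}, \citet{AZ} and \citet{AKP}.

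\paragraph{Organization of the paper.}
Section \ref{sec:model} sets up the game and the forward agreement. Section \ref{sec:nash} states the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:premium} studies the risk premium. The small-noise expansion is proved in the Appendix.

\paragraph{Notations.}
We write $\br x=1+|x|$, $\partial_j=\partial/\partial x_j$, $D$ for the spatial gradient and $\E_t$ for conditional expectation given $\mathcal F_t$. H\"older spaces $C^\alpha$ and $C^{2+\alpha}$ of functions of $\mathbf x=(t,x)$ refer to the parabolic distance $d(\mathbf x,\mathbf x')=\max(|x-x'|,|t-t'|^{1/2})$. We set $\cC_r(\mathbf x)=(t-r^2,t]\times B_r(x)\subset\R\times\R^2$ and $\cC_r=\cC_r(0)$. Constants $C$ may change from line to line.

\section{The model}\label{sec:model}

\subsection{Market model}

Let $W=(W^1,W^2)$ be a Brownian motion on $[0,T]$, with augmented natural filtration $(\mathcal F_t)$. Player $1$ is the producer and player $2$ the consumer. The production and consumption rates $X=(X^1,X^2)$ start at $x_0=(q_0,c_0)$ and follow
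\[
dX^i_t=u^i_t\,dt+z^i_t\,dW^i_t,\qquad i=1,2 .
\]
Fix $0<\lo_i\le\sigma_i\le\up_i<\infty$, where $\sigma_i$ is the volatility in the absence of effort. The set $\mathcal A_i$ of admissible strategies consists of the progressively measurable $\alpha^i=(u^i,z^i)$ with $\E\int_0^T|u^i_t|^2dt<\infty$ and $z^i_t\in[\lo_i,\up_i]$. Given $k_i,\ell_i,\eta_i>0$, the cost of effort, the total profit and the payoff of player $i$ are
\begin{gather*}
\mathsf c_i(u,z)=\frac{k_i}2u^2+\frac{\ell_i}2(z-\sigma_i)^2,\qquad
P_i=\int_0^T\big(f_i(X_t)-\mathsf c_i(u^i_t,z^i_t)\big)dt+g_i(X_T),\\
J_i(\alpha^1,\alpha^2)=-\frac1{\eta_i}\log\E\big[e^{-\eta_iP_i}\big]\in[-\infty,\infty).
\end{gather*}
The \emph{commodity payoffs} of \citet{ABCC}, for a forward contract on $\lambda$ units, are
\begin{equation}\label{eq:comm}
\begin{gathered}
S(x)=s_0-\rho_px_1+\gamma\rho_cx_2,\qquad g_1=-\lambda S,\qquad g_2=\lambda S,\\
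f_1(x)=x_1S(x),\qquad f_2(x)=x_2\big(p_0-\gamma\delta-(\gamma-p_1)S(x)\big).
\end{gathered}
\end{equation}
Here $S$ is the spot price, $p_0+p_1S$ the retail price, $\gamma$ the input needed per unit of output and $\delta$ the transformation cost. All these parameters are positive, and $\gamma>p_1$. The amount $F$ paid for the contract changes the payoffs into $J_1+F$ and $J_2-F$, so it does not affect the strategies.

\begin{definition}
A profile $(\alpha^1,\alpha^2)\in\mathcal A_1\times\mathcal A_2$ is a \emph{Nash equilibrium} if both payoffs are finite and each $\alpha^i$ maximizes $J_i$ over $\mathcal A_i$, the opponent's control process being fixed.
\end{definition}

\subsection{Equilibrium forward agreement}

Fix a reference equilibrium for $\lambda=0$, with payoffs $J^0_i$. An equilibrium for the quantity $\lambda$, with payoffs $J_i^\lambda$, determines the indifference prices $J_1^0-J_1^\lambda$ of the producer and $J_2^\lambda-J_2^0$ of the consumer.

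\begin{definition}
An \emph{agreement} is a quantity $\lambda^*\ne0$, together with a Nash equilibrium for this quantity, at which the two indifference prices coincide. If $F^*$ is their common value, the \emph{risk premium} is $F^*/\lambda^*-\E[S(X_T)]$.
\end{definition}

\section{Nash equilibrium}\label{sec:nash}

\subsection{Main result}

We work with general payoffs satisfying the following conditions, for some $C_0,\kappa\ge0$.
\begin{itemize}
\item[\textbf{(A1)}] $f_i,g_i\in C^\infty(\R^2)$ are concave in $x_i$, and $|f_i(x)|+|g_i(x)|\le C_0\br x+\kappa|x_i||x|$.
\item[\textbf{(A2)}] There are $\mu_1,\mu_2>0$ with $\sum_i\mu_if_i(x)\le C_0\br x$ and $\sum_i\mu_ig_i(x)\le C_0\br x$.
\end{itemize}
By concavity, (A1) implies $|\partial_if_i|+|\partial_ig_i|\le C\br x$. The payoffs \eqref{eq:comm} satisfy both conditions, with $\kappa$ and $\mu_i$ independent of $\lambda$. Indeed, for $\mu_1=\rho_p$ and $\mu_2=\gamma\rho_c/(\gamma-p_1)$,
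\begin{equation}\label{eq:sum}
\mu_1f_1+\mu_2f_2=S(s_0-S)+\mu_2(p_0-\gamma\delta)x_2 .
\end{equation}

Define $\zeta_i:\R\to[\lo_i,\up_i]$ by letting $1/\zeta_i(\Gamma)$ be the projection of $(\ell_i-\Gamma)/(\ell_i\sigma_i)$ onto $[1/\up_i,1/\lo_i]$. Thus $\zeta_i(\Gamma)=\ell_i\sigma_i/(\ell_i-\Gamma)$ whenever this number lies in the band. The function $\zeta_i$ is Lipschitz, and it is constant near $+\infty$ and near $-\infty$.

For a smooth $\chi:\R^2\to[0,1]$, consider on $[0,T]\times\R^2$ the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\partial_t\varphi_i+\mathcal L\varphi_i&=\eta_i\mathsf p_i\varphi_i,&\qquad \varphi_i(T,\cdot)&=e^{-\eta_i\chi g_i},\\
\partial_t\psi_i+\mathcal L\psi_i&=\eta_i\mathsf p_i\psi_i-\chi\,\partial_if_i\,\varphi_i,& \psi_i(T,\cdot)&=\chi\,\partial_ig_i\,e^{-\eta_i\chi g_i},
\end{aligned}\right.\qquad i=1,2,
\end{equation}
where $\varphi_i>0$, $\mathsf p_i=\chi f_i-\mathsf c_i(\mathsf u_i,\mathsf z_i)$ and
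\begin{equation}\label{eq:fb}
\mathcal L=\sum_{j=1}^2\Big(\frac12\mathsf z_j^2\,\partial_{jj}+\mathsf u_j\,\partial_j\Big),\qquad
\mathsf u_j=\frac{\psi_j}{k_j\varphi_j},\qquad
\mathsf z_j=\zeta_j\Big(\frac{\partial_j\psi_j}{\varphi_j}\Big).
\end{equation}
The game corresponds to $\chi\equiv1$. Other choices serve as truncations in the proof.

\begin{theorem}\label{thm:main}
Assume \emph{(A1)} and \emph{(A2)}, and let $T,k_i,\ell_i,\eta_i>0$ be arbitrary. There is $\sigma_*\in(0,\infty]$, depending only on $T,\kappa,(k_i,\eta_i,\mu_i)_{i=1,2}$ and an upper bound for $\up_1,\up_2$, and equal to $\infty$ if $\kappa=0$, such that the following holds.
\begin{enumerate}
\item If $\lo_1,\lo_2\le\sigma_*$, then \eqref{eq:sys} with $\chi\equiv1$ has a solution in $C^{1,2}([0,T]\times\R^2)$ with $|\mathsf u_i|\le C\br x$. For every $x_0$ the equation
\begin{equation}\label{eq:sde}
dX^i_t=\mathsf u_i(t,X_t)\,dt+\mathsf z_i(t,X_t)\,dW^i_t,\qquad X_0=x_0,
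\end{equation}
has a unique strong solution, and $\alpha^i_t=(\mathsf u_i,\mathsf z_i)(t,X_t)$ is a Nash equilibrium, with payoffs $J_i=-\eta_i^{-1}\log\varphi_i(0,x_0)$.
\item Suppose that every derivative of $f_i$ and $g_i$ of order at least one is bounded, so that one may take $\kappa=0$. Then, for all bands and every $x_0$, this is the only Nash equilibrium, up to $dt\otimes d\PP$-null sets.
\end{enumerate}
\end{theorem}

\subsection{Comments}

\begin{enumerate}
\item The equilibrium volatilities found by \citet{ABCC} are positive continuous functions of time. A sufficiently wide band therefore leaves their equilibrium unchanged. In our proof the band is essential, and we make no claim for unconstrained volatilities.

\item For the payoffs \eqref{eq:comm}, some restriction on the lower ends is necessary, because of a breakdown in the sense of \citet{Whi}. Suppose a profile has finite payoffs. Let $\Q$ give $W^1$ the drift $M/z^1$, with $M>0$ constant. Its relative entropy is at most $M^2T/(2\lo_1^2)$, so $J_i\le\E^\Q[P_i]+M^2T/(2\eta_i\lo_1^2)$; the $P_i$ are $\Q$-integrable by \eqref{eq:mom} below. Since
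\[
\E^\Q[S(X_t)]=S(x_0)-\rho_pMt+\int_0^t\E^\Q[\gamma\rho_cu^2_s-\rho_pu^1_s]\,ds,
\]
\eqref{eq:sum} and Jensen's inequality give $\sum_i\mu_i\E^\Q[P_i]\le-cM^2+C(1+M)$, with $c>0$ independent of the $\eta_i$ and of the bands. If $\sum_i\mu_iT/(2\eta_i\lo_1^2)<c$, letting $M\to\infty$ gives a contradiction. In that case no profile has two finite payoffs.

\item Part 2 applies to \eqref{eq:comm} after a modification outside any given bounded set. Write $f_1=\rho_p[y^2-(x_1-y)^2]$ with $y=(s_0+\gamma\rho_cx_2)/(2\rho_p)$. Replace the square by a smooth convex function that agrees with it on a large interval and is affine near $\pm\infty$, and treat $f_2$ likewise. Uniqueness for the unmodified payoffs is left open.

\item The gradient estimate uses the fact that there are two players. With a third player, $\partial_2w$ would no longer solve a closed divergence form equation.
\end{enumerate}

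\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The solution approach}

The overall plan is the decoupling method of \citet{MPY}. It has five steps:
\begin{itemize}
\item[1)] we prove a gradient estimate for a scalar equation with one measurable coefficient;
\item[2)] we solve \eqref{eq:sys} for compactly supported $\chi$;
\item[3)] we derive bounds valid for all equilibria, and a verification theorem;
\item[4)] we remove the truncation;
\item[5)] we compare an arbitrary equilibrium with the solution of \eqref{eq:sys}.
\end{itemize}
We use the De Giorgi--Nash and Krylov--Safonov interior H\"older estimates for uniformly parabolic scalar equations with bounded measurable coefficients, in divergence and nondivergence form respectively. We also use the Schauder theory and Campanato's characterization of H\"older spaces. All of these are in \citet{Lie}.

\subsection{First step: the gradient estimate}

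We begin with a standard consequence of the De Giorgi--Nash theorem.

\begin{lemma}\label{lem:lin}
Let $\nu\in(0,1]$. There are $\beta\in(0,1)$ and $C$, depending only on $\nu$, with the following property. Let $\mathsf a$ be a measurable symmetric matrix with eigenvalues in $[\nu,1/\nu]$. Let $v,Dv,G\in L^2(\cC_r)$ and $\partial_tv-\dv(\mathsf aDv)=\dv G$ in $\cC_r$. Then, for $0<s<r$,
\begin{align}
\int_{\cC_s}|Dv|^2&\le \frac{C}{(r-s)^2}\int_{\cC_r}v^2+C\int_{\cC_r}|G|^2,\label{eq:cacc}\\
\int_{\cC_s}|Dv|^2&\le C\Big(\frac sr\Big)^{2+2\beta}\int_{\cC_r}|Dv|^2+C\int_{\cC_r}|G|^2.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
The first bound is Caccioppoli's inequality. For the second we may assume $s\le r/4$. Write $v=v_0+v_1$, where $v_1$ solves the same equation with zero data on the parabolic boundary. Then $\int|Dv_1|^2\le\nu^{-2}\int|G|^2$, and $v_0$ solves the homogeneous equation. If $\bar v_0$ is its mean over $\cC_r$,
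\[
\int_{\cC_s}|Dv_0|^2\le Cs^2\big(\operatorname{osc}_{\cC_{2s}}v_0\big)^2
\le \frac{C}{r^2}\Big(\frac sr\Big)^{2+2\beta}\int_{\cC_r}|v_0-\bar v_0|^2
\le C\Big(\frac sr\Big)^{2+2\beta}\int_{\cC_r}|Dv_0|^2 .
\]
These are \eqref{eq:cacc}, the De Giorgi--Nash estimate and the Poincar\'e inequality for solutions. The last one holds because the equation bounds the time variation of a smoothly weighted spatial average of $v_0$ in terms of $Dv_0$.
\end{proof}

\begin{proposition}\label{prop:grad}
Let $b:\cC_1\to[\nu,1/\nu]$ be measurable. Let $a:\overline{\cC_1}\times\R\to[\nu,1/\nu]$ be continuous, with
\[
|a(\mathbf x,p)-a(\mathbf x',p)|\le K\,d(\mathbf x,\mathbf x')^{\beta_1}\qquad\text{for all }\mathbf x,\mathbf x',p,
\]
for some $K,\beta_1>0$. Suppose that $w$ and $Dw$ are continuous on $\overline{\cC_1}$, that $\partial_tw,D^2w\in L^2(\cC_1)$, that $|w|\le K$, and that
\[
\big|\partial_tw-a(\mathbf x,\partial_1w)\,\partial_{11}w-b\,\partial_{22}w\big|\le K(1+|Dw|)\qquad\text{a.e.}
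\]
Then $\|Dw\|_{C^{\beta/2}(\cC_{1/2})}\le C(\nu,K,\beta_1)$, with $\beta$ as in Lemma \ref{lem:lin}.
\end{proposition}

\begin{proof}
\emph{Two divergence form equations.} Take a cylinder $\cC_r(\mathbf x_0)\subset\cC_1$ with $r\le r_0$, where $r_0$ will be chosen small. Put $a_0=a(\mathbf x_0,\cdot)$, $M=1+\sup_{\cC_r(\mathbf x_0)}|Dw|$ and $w_j=\partial_jw$. Let $H$ be a primitive of $a_0$. Then
\begin{equation}\label{eq:frozen}
\partial_tw-\partial_1\big(H(w_1)\big)-b\,\partial_2w_2=G,\qquad |G|\le Kr_0^{\beta_1}|D^2w|+KM\quad\text{in }\cC_r(\mathbf x_0).
\end{equation}
By the chain rule, $\partial_2(H(w_1))=a_0(w_1)\,\partial_1w_2$. Differentiating \eqref{eq:frozen} in the sense of distributions therefore gives
\begin{align}
\partial_tw_2-\partial_1\big(a_0(w_1)\partial_1w_2\big)-\partial_2\big(b\,\partial_2w_2\big)&=\partial_2G,\label{eq:w2}\\
\partial_tw_1-\partial_1\big(a_0(w_1)\partial_1w_1\big)-\partial_{22}w_1&=\partial_1\big(G+(b-1)\partial_2w_2\big).\label{eq:w1}
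\end{align}
Lemma \ref{lem:lin} applies to both equations. Set $E_j(s)=\int_{\cC_s(\mathbf x_0)}|Dw_j|^2$.

\emph{Decay of the second derivatives.} For $s\le r$ and $\theta\in(0,1)$, \eqref{eq:decay} gives
\begin{align*}
E_2(\theta s)&\le C\theta^{2+2\beta}E_2(s)+C\int_{\cC_s(\mathbf x_0)}G^2,\\
E_1(\theta s)&\le C\theta^{2+2\beta}E_1(s)+CE_2(s)+C\int_{\cC_s(\mathbf x_0)}G^2 .
\end{align*}
Choose $\theta$ with $C\theta^\beta\le1/3$, then $\delta_1\in(0,1)$ with $C\delta_1\le\theta^{2+\beta}/3$, and let $E=E_2+\delta_1E_1$. By \eqref{eq:frozen},
\[
\int_{\cC_s(\mathbf x_0)}G^2\le Cr_0^{2\beta_1}\delta_1^{-1}E(s)+Cs^4M^2 .
\]
Hence, if $r_0$ is small,
\begin{equation}\label{eq:iter}
E(\theta s)\le\theta^{2+\beta}E(s)+Cs^4M^2,\qquad 0<s\le r.
\end{equation}
To start the iteration, let $r/2\le s<s'\le r$. Apply \eqref{eq:cacc} to \eqref{eq:w2} between the radii $(s+s')/2$ and $s'$, and to \eqref{eq:w1} between $s$ and $(s+s')/2$. After decreasing $r_0$ we obtain
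\[
E(s)\le\tfrac12E(s')+Cr^4M^2(s'-s)^{-2}.
\]
The usual absorption lemma \citep[Chapter V, Lemma 3.1]{Gia} removes the first term on the right, so $E(r/2)\le Cr^2M^2$. Since $2+\beta<4$, iterating \eqref{eq:iter} yields
\[
E(s)\le C(s/r)^{2+\beta}r^2M^2,\qquad 0<s\le r/2 .
\]

\emph{The H\"older seminorm.} We have $|\partial_tw|\le C(|D^2w|+M)$. Let $(Dw)_s$ be the mean of $Dw$ over $\cC_s(\mathbf x_0)$. The parabolic Poincar\'e inequality \citep[Section 4.2]{Kry} gives
\[
s^{-4}\int_{\cC_s(\mathbf x_0)}|Dw-(Dw)_s|^2\le Cs^{-2}\int_{\cC_s(\mathbf x_0)}\big(|\partial_tw|^2+|D^2w|^2\big)\le C(s/r)^\beta M^2 .
\]
The same bound holds, with $r/2$ in place of $r$, around every point of $\cC_{r/2}(\mathbf x_0)$. By Campanato's theorem,
\begin{equation}\label{eq:semi}
[Dw]_{C^{\beta/2}(\cC_{r/4}(\mathbf x_0))}\le Cr^{-\beta/2}\Big(1+\sup_{\cC_r(\mathbf x_0)}|Dw|\Big).
\end{equation}

\emph{The gradient bound.} Let $\varrho(\mathbf x)=\min(r_0,1-d(\mathbf x,0))$. Let $\mathbf x_0$ maximize $\varrho|Dw|$ on $\overline{\cC_1}$, and call the maximum $N$; we may assume $N>0$. Put $r=\varrho(\mathbf x_0)/2$. On $\cC_r(\mathbf x_0)$ we have $\varrho\ge r$, hence $|Dw|\le N/r$. For $\vartheta<1/4$, the mean value theorem on a segment of length $\vartheta r$ and \eqref{eq:semi} give
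\[
N/2=r|Dw(\mathbf x_0)|\le 2K/\vartheta+C\vartheta^{\beta/2}(1+N).
\]
Taking $\vartheta$ small gives $N\le C$. Together with \eqref{eq:semi}, this proves the claim.
\end{proof}

\subsection{Second step: the truncated system}

We call $\chi f_i$, $\chi\partial_if_i$, $\chi g_i$ and $\chi\partial_ig_i$ the \emph{data} of \eqref{eq:sys}. In this step we use no relation between them.

\begin{lemma}\label{lem:loc}
Let $(\varphi,\psi)$ be a $C^{1,2}$ solution of \eqref{eq:sys} on $[0,T]\times B_2(x)$, with $1/K\le\varphi_i\le K$ and $|\psi_i|\le K$. Then its norm in $C^{2+\alpha}([0,T]\times B_1(x))$ is at most $C$. Here $\alpha>0$ and $C$ depend only on $K$, on $T,k_i,\ell_i,\eta_i$ and the volatility parameters, and on the $C^3(B_2(x))$ norms of the data. The same bound holds, uniformly in $c\ge0$, if the denominators $\varphi_j$ in \eqref{eq:fb} are replaced by $\varphi_j\vee c$.
\end{lemma}

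\begin{proof}
Extend the solution and the coefficients to $t>T$ by their values at $T$, and reverse time. Each extended function solves a.e.\ a linear uniformly parabolic equation with bounded coefficients and bounded right-hand side. Interior estimates for the extension thus hold up to $t=T$. By the Krylov--Safonov estimate, $\varphi$ and $\psi$ are bounded in a H\"older space on a smaller ball.

Apply Proposition \ref{prop:grad}, after rescaling, to $w=\psi_1$ with
\[
a(\mathbf x,p)=\tfrac12\,\zeta_1\Big(\frac{p}{\varphi_1(\mathbf x)\vee c}\Big)^2,\qquad b=\tfrac12\,\mathsf z_2^2 .
\]
Since $\Gamma\zeta_1'(\Gamma)$ is bounded, $|a(\mathbf x,p)-a(\mathbf x',p)|\le C|\log\varphi_1(\mathbf x)-\log\varphi_1(\mathbf x')|$, uniformly in $p$ and $c$. So the hypotheses hold, and $D\psi_1$ is bounded in a H\"older space. Exchanging the coordinates gives the same for $D\psi_2$. All coefficients in \eqref{eq:sys} are now H\"older continuous with controlled norms, and the Schauder estimates conclude.
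\end{proof}

\begin{proposition}\label{prop:trunc}
If $\chi$ has compact support, then \eqref{eq:sys} has exactly one solution that has finite norm in some $C^{2+\alpha}([0,T]\times\R^2)$ and satisfies $\inf\varphi_i>0$. For the payoffs \eqref{eq:comm}, $\varphi(0,x_0)$ is continuous in $\lambda$.
\end{proposition}

\begin{proof}
First periodize the data with a large period. Let
\[
C_\chi=\max_i\big(\|\chi\partial_ig_i\|_\infty+T\|\chi\partial_if_i\|_\infty\big).
\]
For given periodic H\"older functions $\mathsf u_j,\mathsf z_j$ with $k_j|\mathsf u_j|\le C_\chi$ and $\mathsf z_j\in[\lo_j,\up_j]$, system \eqref{eq:sys} is linear and has a unique periodic classical solution. The maximum principle gives
\begin{equation}\label{eq:mp}
1/K\le\varphi_i\le K,\qquad |\psi_i|\le\big(\|\chi\partial_ig_i\|_\infty+(T-t)\|\chi\partial_if_i\|_\infty\big)\varphi_i\le C_\chi\varphi_i ,
\end{equation}
with $K$ independent of $\mathsf u$, $\mathsf z$ and the period.

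Let $\mathcal X$ be the space of periodic $w=(\varphi,\psi)$ with $w,Dw\in C^{1/2}$. For $\hat w\in\mathcal X$, define $\mathsf u,\mathsf z$ from $\hat w$ by \eqref{eq:fb}, using the denominators $\hat\varphi_j\vee K^{-1}$ and truncating $k_j\mathsf u_j$ at $\pm C_\chi$. Let $\mathcal T\hat w$ be the solution of the resulting linear system. By the Schauder theory, $\mathcal T:\mathcal X\to\mathcal X$ is continuous and compact.

Suppose $\hat w=s\mathcal T\hat w$ with $s\in(0,1]$. Then $w=\mathcal T\hat w$ solves \eqref{eq:sys}--\eqref{eq:fb} with the denominators $\varphi_j\vee(sK)^{-1}$; the truncation is inactive by \eqref{eq:mp}. Lemma \ref{lem:loc} bounds $w$, hence $\hat w$, in $\mathcal X$ uniformly in $s$. Schaefer's theorem gives a fixed point of $\mathcal T$, which solves \eqref{eq:sys} by \eqref{eq:mp}. Its $C^{2+\alpha}$ bound does not depend on the period. Letting the period tend to infinity gives a solution on $\R^2$.

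The difference $w$ of two solutions satisfies $|\partial_tw+\frac12\sum_j\mathsf z_j^2\partial_{jj}w|\le C(|w|+|Dw|)$ and $w(T)=0$, where $\mathsf z$ is the H\"older coefficient of one of them. The Gaussian bounds on the fundamental solution and its gradient give
\[
\|w(t)\|_{C^1}\le C\int_t^T(s-t)^{-1/2}\|w(s)\|_{C^1}\,ds ,
\]
so $w=0$. Continuity in $\lambda$ follows from uniqueness and from the $C^{2+\alpha}$ bounds, which are locally uniform in $\lambda$.
\end{proof}

\subsection{Third step: a priori bounds and verification}

Multiplying $f_i$ by $\chi$ destroys concavity. We avoid this by regarding the cutoff as a \emph{process} on which deviations have no effect. Let $(\chi_t)$ be continuous, adapted and $[0,1]$-valued. The \emph{weighted game} has the profits $P_i=P_i^0$, where
\[
P_i^t=\int_t^T\pi^i_s\,ds+\chi_Tg_i(X_T),\qquad \pi^i_s=\chi_sf_i(X_s)-\mathsf c_i(u^i_s,z^i_s).
\]
Since $X^i$ is affine in $\alpha^i$, $P^t_i$ is a.s.\ concave in $\alpha^i$. The constants below do not depend on $(\chi_t)$, and they remain valid for shorter horizons.

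For $a>0$ write $\cE^a_t[\xi]=a^{-1}\log\E_t[e^{a\xi}]$. This is nondecreasing in $a$, and $\cE_t^a[\xi_1+\dots+\xi_n]\le\sum_m\cE_t^{na}[\xi_m]$ by H\"older's inequality. For a profile with finite payoffs, set
\begin{gather*}
V^i_t=-\cE^{\eta_i}_t[-P^t_i],\qquad \frac{d\Q^i}{d\PP}=e^{\eta_i(V_0^i-P_i)},\qquad H^i_t=\eta_i\,\E^{\Q^i}_t\big[V^i_t-P^t_i\big]\in[0,\infty],\\
R_t=\int_t^T|u_s|^2ds+\sup_{t\le s\le T}|X_s|^2,\qquad N_t=\sum_j\sup_{t\le s\le T}\Big|\int_t^sz^j\,dW^j\Big|^2 .
\end{gather*}
Thus $H^i_t$ is the conditional relative entropy of $\Q^i$. We shall use the entropy inequality
\begin{equation}\label{eq:ent}
\E_t^{\Q^i}[\xi]\le H^i_t/a+\cE^a_t[\xi]\qquad(\xi\ge0).
\end{equation}

\begin{lemma}\label{lem:bounds}
There are $\delta_0,C_1>0$, depending only on $T$, $(k_i,\eta_i,\mu_i)_{i=1,2}$ and an upper bound for the $\up_i$, such that every profile with finite payoffs satisfies
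\begin{equation}\label{eq:mom}
\cE_t^{\delta_0}[R_t]\le-C_1\sum_i\mu_iV^i_t+C\br{X_t}^2 .
\end{equation}
There is $\sigma_*$ as in Theorem \ref{thm:main} such that, if $\lo_1,\lo_2\le\sigma_*$, every Nash equilibrium of the weighted game satisfies
\begin{equation}\label{eq:apriori}
|V^i_t|+H^i_t+\cE_t^{\delta_0}[R_t]+\E_t^{\Q^i}[R_t]\le C\br{X_t}^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Moments.} Let $U=\int_t^T|u_s|^2ds$. Pathwise, $R_t\le(1+3T)U+3|X_t|^2+3N_t$, and by (A2),
\[
\sum_i\mu_iP_i^t\le C\big(1+R_t^{1/2}\big)-\tfrac12\min_i(\mu_ik_i)\,U .
\]
Eliminating $U$ and using Young's inequality, we get
\[
R_t\le-C_1\sum_i\mu_iP^t_i+6N_t+C\br{X_t}^2,\qquad C_1=\frac{4(1+3T)}{\min_i\mu_ik_i}.
\]
The volatilities are bounded, so we may choose $\delta_0$ with $3\delta_0C_1\mu_i\le\eta_i$ and $\cE_t^{3\delta_0}[6N_t]\le C$. H\"older's inequality gives \eqref{eq:mom}.

\emph{A fallback strategy.} Let $\hat P^t_i$ be the profit after $t$ when player $i$ switches at time $t$ to the constant control $(0,\lo_i)$. The modulus of this player's state is then at most $|X_t|+\lo_iW^*$, where $W^*=\sup_{s\ge t}|W^i_s-W^i_t|$. Fix $\eps_1>0$ with $4\eta_i\eps_1\le\delta_0$ for both $i$ and $C_1(\mu_1+\mu_2)\eps_1\le1/2$. By (A1) and Young's inequality,
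\begin{equation}\label{eq:fall}
|\hat P^t_i|\le\eps_1R_t+\kappa'\lo_i^2(W^*)^2+C\big(\br{X_t}^2+W^*\big),\qquad \kappa'=2(T+1)\kappa+\frac{(T+1)^2\kappa^2}{\eps_1}.
\end{equation}
Define $\sigma_*=(16T\kappa'\max_i\eta_i)^{-1/2}$. The variable $W^*$ is independent of $\mathcal F_t$, and $\exp((W^*)^2/(4T)+CW^*)$ has bounded expectation. So for $\lo_i\le\sigma_*$,
\begin{equation}\label{eq:fall2}
\cE_t^{2\eta_i}\big[|\hat P_i^t|\big]\le\eps_1\cE^{\delta_0}_t[R_t]+C\br{X_t}^2 .
\end{equation}

\emph{Values.} Consider a Nash equilibrium, and a deviation of player $i$ after time $t$ with continuation profit $\tilde P^t_i$. Then $V^i_t\ge-\cE_t^{\eta_i}[-\tilde P^t_i]$. Otherwise, deviating only on the $\mathcal F_t$-event where this fails would be profitable. Hence $-V^i_t$ is at most the right-hand side of \eqref{eq:fall2}. Insert this in \eqref{eq:mom}, whose left-hand side is finite, and absorb. We get $\cE^{\delta_0}_t[R_t]\le C\br{X_t}^2$, and then $V^i_t\ge-C\br{X_t}^2$. The upper bound on $V^i_t$ follows from \eqref{eq:mom} and $R_t\ge0$.

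\emph{Entropy.} Suppose the deviation satisfies $\E_t[e^{-\eta_i\tilde P^t_i}]<\infty$, and put $\xi=\eta_i(P^t_i-\tilde P^t_i)$. Then $\E_t^{\Q^i}[e^\xi]<\infty$. Optimality against convex combinations of the two strategies, together with concavity, gives $\E_t^{\Q^i}[e^{\theta\xi}]\ge1$ for $\theta\in(0,1]$. As $\theta\downarrow0$, $(e^{\theta\xi}-1)/\theta$ decreases to $\xi$. So $\xi$ is conditionally $\Q^i$-integrable and
\begin{equation}\label{eq:dir}
\E_t^{\Q^i}\big[\tilde P^t_i-P^t_i\big]\le0 .
\end{equation}
Let $\Theta=e^{\eta_i(V^i_t-P^t_i)}$ and $s=\log\E_t[e^{2\eta_i|\hat P^t_i|}]$. We have $\log\Theta\le\eta_i(|\hat P^t_i|+V_t^i+\hat P^t_i-P^t_i)$. Combining this with $\Theta y\le\Theta\log\Theta-\Theta+e^y$ for $y=2\eta_i|\hat P^t_i|-s$ gives
\[
\Theta\log\Theta\le(s-1)\Theta+e^{2\eta_i|\hat P^t_i|-s}+2\eta_i\Theta\big(V^i_t+\hat P^t_i-P^t_i\big).
\]
Take $\E_t$ and use \eqref{eq:dir} for the fallback strategy. This yields $H^i_t\le s+2\eta_iV^i_t\le C\br{X_t}^2$. The last term in \eqref{eq:apriori} is then bounded by \eqref{eq:ent}.
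\end{proof}

From now on $\lo_1,\lo_2\le\sigma_*$. Consider a profile with finite payoffs and with $H_0^1,H_0^2<\infty$. By \eqref{eq:ent} and \eqref{eq:mom}, $\E^{\Q^i}[R_0]<\infty$. Define
\[
Y^i_t=\E_t^{\Q^i}\Big[\int_t^T\chi_s\,\partial_if_i(X_s)\,ds+\chi_T\,\partial_ig_i(X_T)\Big].
\]
By martingale representation and Girsanov's theorem, there are $\R^2$-valued processes $Z^i,U^i$ with
\begin{equation}\label{eq:bsde}
dV^i_t=\Big(\frac{\eta_i}2|Z^i_t|^2-\pi^i_t\Big)dt+Z^i_t\cdot dW_t,\qquad
dY^i_t=-\chi_t\,\partial_if_i(X_t)\,dt+U^i_t\cdot dW^{\Q^i}_t,
\end{equation}
where $W^{\Q^i}=W+\eta_i\int Z^i\,dt$ is a $\Q^i$-Brownian motion. Both $U^i$ and $Z^i$ belong to $L^2(dt\otimes d\Q^i)$. For $Z^i$ this follows from the entropy formula of \citet{Fol},
\begin{equation}\label{eq:foll}
H^i_t=\frac{\eta_i^2}2\,\E_t^{\Q^i}\int_t^T|Z^i_s|^2ds .
\end{equation}
The next statement is a risk-sensitive maximum principle, in the spirit of \citet{LZ} and \citet{DL}. We prove it because our profits grow quadratically.

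\begin{proposition}[Verification]\label{prop:ver}
Such a profile is a Nash equilibrium of the weighted game if and only if, for $i=1,2$ and $dt\otimes d\PP$-a.e.,
\begin{equation}\label{eq:foc}
u^i=Y^i/k_i,\qquad z^i=\zeta_i(\Lambda^i/z^i),\qquad\text{where }\ \Lambda^i=U^i_i-\eta_iY^iZ^i_i .
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and write $\Q=\Q^i$. Define $\mathcal A^\Q$ as $\mathcal A_i$, but with square integrability under $\Q$. On $\mathcal A^\Q$ the functional $\tilde\alpha\mapsto\E^\Q[P_i(\tilde\alpha)]$ is finite and concave. The difference $\Delta=\tilde X^i-X^i$ satisfies
\[
d\Delta=\big(\tilde u-u^i-\eta_iZ^i_i(\tilde z-z^i)\big)dt+(\tilde z-z^i)\,dW^{\Q,i}.
\]
Integrating $Y^i\Delta$ by parts, we find that the derivative of the functional at $\alpha^i$ in the direction $\tilde\alpha-\alpha^i$ equals
\[
\E^\Q\int_0^T\Big[(Y^i-k_iu^i)(\tilde u-u^i)+\big(\Lambda^i-\ell_i(z^i-\sigma_i)\big)(\tilde z-z^i)\Big]dt .
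\]
For $z>0$ we have
\[
\Lambda-\ell_i(z-\sigma_i)=\ell_i\sigma_iz\Big(\frac1z-\frac{\ell_i-\Lambda/z}{\ell_i\sigma_i}\Big).
\]
By the variational characterization of the projection that defines $\zeta_i$, \eqref{eq:foc} therefore holds if and only if $\alpha^i$ maximizes $\E^\Q[P_i]$ over $\mathcal A^\Q$.

Suppose it does. Let $\tilde\alpha\in\mathcal A_i$ have profit $\tilde P_i$ and finite payoff. Then $\E^\Q[e^{\eta_i(P_i-\tilde P_i)}]<\infty$, so $(P_i-\tilde P_i)^+\in L^1(\Q)$. By concavity of $f_i,g_i$ and Young's inequality,
\[
\frac{k_i}4\int_0^T\tilde u^2dt\le P_i-\tilde P_i+C\Big(1+R_0+\sup_t\Big|\int_0^t(\tilde z-z^i)\,dW^i\Big|^2\Big),
\]
so $\tilde\alpha\in\mathcal A^\Q$. Jensen's inequality now gives
\[
\E[e^{-\eta_i\tilde P_i}]=\E[e^{-\eta_iP_i}]\;\E^\Q[e^{\eta_i(P_i-\tilde P_i)}]\ge\E[e^{-\eta_iP_i}].
\]

Conversely, suppose the profile is an equilibrium, and let $\tilde\alpha\in\mathcal A^\Q$. Let $\alpha^n\in\mathcal A_i$ follow $\tilde\alpha$ until $\int_0^t\tilde u^2ds+|\tilde X^i_t|$ reaches $n$, and equal $(0,\lo_i)$ afterwards. Then $|P_i(\alpha^n)|$ satisfies \eqref{eq:fall} at $t=0$, with $C$ depending on $n$ and with $W^*$ counted from the switching time. So $\alpha^n$ has finite payoff, and \eqref{eq:dir} gives $\E^\Q[P_i(\alpha^n)]\le\E^\Q[P_i]$. Almost surely $P_i(\alpha^n)=P_i(\tilde\alpha)$ for large $n$. Moreover $|P_i(\alpha^n)|\le C(1+R_0+\int_0^T\tilde u^2dt+\sup|\tilde X^i|^2+\sup|W|^2)$, which is $\Q$-integrable. Hence $\E^\Q[P_i(\tilde\alpha)]\le\E^\Q[P_i]$.
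\end{proof}

\subsection{Fourth step: existence}\label{sec:exist}

Let $(\varphi,\psi)$ be a $C^{1,2}$ solution of \eqref{eq:sys} with $|\mathsf u|\le C\br x$. The coefficients of \eqref{eq:sde} are locally Lipschitz in $x$ and have linear growth. So \eqref{eq:sde} has a unique strong solution $X$, and the corresponding strategies are admissible. Consider the weighted game with $\chi_t=\chi(X_t)$, for this particular process $X$. By It\^o's formula,
\[
M^i_t=e^{-\eta_i\int_0^t\pi^i_sds}\varphi_i(t,X_t)\qquad\text{and}\qquad
M^i_t\Big(\frac{\psi_i}{\varphi_i}(t,X_t)+\int_0^t\chi_s\,\partial_if_i(X_s)\,ds\Big)
\]
are local martingales, and $M^i_T=e^{-\eta_iP_i}$. Suppose that
\begin{equation}\label{eq:true}
\E[M^i_T]=M^i_0\quad\text{and}\quad \E[M^i_T\log M^i_T]<\infty,\qquad i=1,2.
\end{equation}
Then $V^i_t=-\eta_i^{-1}\log\varphi_i(t,X_t)$ and $H^i_0<\infty$. The process in large parentheses is a $\Q^i$-local martingale dominated by $C(1+R_0)\in L^1(\Q^i)$. Hence $Y^i_t=(\psi_i/\varphi_i)(t,X_t)$, and by \eqref{eq:bsde},
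\[
\frac{\Lambda^i}{z^i}=\partial_i\Big(\frac{\psi_i}{\varphi_i}\Big)+\frac{\psi_i\,\partial_i\varphi_i}{\varphi_i^2}=\frac{\partial_i\psi_i}{\varphi_i}.
\]
So \eqref{eq:foc} holds, and the profile is a Nash equilibrium of the weighted game.

Now take smooth compactly supported $\chi^n$ equal to $1$ on $B_n$, and let $(\varphi^n,\psi^n)$ be given by Proposition \ref{prop:trunc}. For these solutions $M^i$ is bounded, so \eqref{eq:true} holds. This is true for the game started at any $(t,x)$. Applying \eqref{eq:apriori} at the starting time gives, uniformly in $n$,
\[
|\log\varphi^n_i(t,x)|\le C\br x^2,\qquad |\psi^n_i(t,x)|\le C\br x\,\varphi^n_i(t,x).
\]
By Lemma \ref{lem:loc}, a subsequence converges locally in $C^{1,2}([0,T]\times\R^2)$ to a solution $(\varphi,\psi)$ of \eqref{eq:sys} with $\chi\equiv1$, which satisfies the same bounds.

The feedback functions converge locally uniformly, are uniformly locally Lipschitz in $x$, and have uniform linear growth. Hence the state processes converge uniformly in probability, and the densities $M^{i,n}_T/M^{i,n}_0$ converge in probability to $M^i_T/M^i_0$. Their entropies are bounded by \eqref{eq:apriori}, so they are uniformly integrable. Together with Fatou's lemma, this gives \eqref{eq:true} for the limit, from any starting point. Part 1 of the theorem is proved.

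For later use, note that the argument applies to every subsequence of $(\chi^n)$. For the payoffs \eqref{eq:comm} it also applies when the $n$-th system uses a quantity $\lambda_n\to\lambda$, because all bounds are locally uniform in $\lambda$.

\subsection{Fifth step: uniqueness}

Assume the hypotheses of part 2, take $\chi\equiv1$, and consider any Nash equilibrium. By Lemma \ref{lem:bounds} and Proposition \ref{prop:ver}, it satisfies \eqref{eq:foc}. Since $\partial_if_i$ and $\partial_ig_i$ are bounded, so are $Y$ and $u$. Let
\[
\varpi_i(t,x)=\exp\big(\eta_i[(T-t)f_i(x)+g_i(x)]\big),\qquad \Phi^i=e^{-\eta_iV^i},\qquad\Psi^i=Y^i\Phi^i .
\]
As $f_i,g_i$ are Lipschitz, $|\eta_iP^t_i-\log\varpi_i(t,X_t)|\le C(1+N_t^{1/2})$. Hence $1/C\le\varpi_i(t,X_t)\Phi^i_t\le C$. The same argument for the equilibrium of part 1 started at $(t,x)$ gives $1/C\le\varpi_i\varphi_i\le C$ and $\varpi_i|\psi_i|\le C$.

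Subtracting the constants $f_i(x)$ and $g_i(x)$ from $f_i$ and $g_i$ multiplies $(\varphi_i,\psi_i)$ by the function $t\mapsto\varpi_i(t,x)$. After this normalization, Lemma \ref{lem:loc} applies on $B_2(x)$ with constants independent of $x$. Therefore
\begin{equation}\label{eq:glob}
\varpi_i\big(|D\varphi_i|+|D^2\varphi_i|+|D\psi_i|+|D^2\psi_i|\big)\le C\qquad\text{on }[0,T]\times\R^2 .
\end{equation}
By \eqref{eq:bsde},
\[
d\Phi^i=\eta_i\pi^i\Phi^i\,dt-\eta_i\Phi^iZ^i\cdot dW,\qquad
d\Psi^i=\big(\eta_i\pi^i\Psi^i-\partial_if_i\,\Phi^i\big)dt+\Phi^i(U^i-\eta_iY^iZ^i)\cdot dW .
\]
Define the bounded $\R^4$-valued process
\[
\xi_t=\Big(\varpi_i(t,X_t)\big(\Phi^i_t-\varphi_i(t,X_t)\big),\ \varpi_i(t,X_t)\big(\Psi^i_t-\psi_i(t,X_t)\big)\Big)_{i=1,2},
\]
and write $d\xi=\mathsf b\,dt+\varsigma\,dW$. We have $\xi_T=0$ and $|u^i_t-\mathsf u_i(t,X_t)|\le C|\xi_t|$.

The $dW^i$ coefficient of the component containing $\Psi^i$ is $\varpi_i(\Phi^i\Lambda^i-z^i\partial_i\psi_i)+O(|\xi|)$. Since $z^i\ge\lo_i$, \eqref{eq:glob} gives $|\Lambda^i/z^i-\partial_i\psi_i/\varphi_i|\le C(|\xi|+|\varsigma|)$. By \eqref{eq:foc} and the Lipschitz continuity of $\zeta_i$,
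\[
|z^i_t-\mathsf z_i(t,X_t)|\le C(|\xi_t|+|\varsigma_t|).
\]
Now compute $\mathsf b$ by It\^o's formula and \eqref{eq:sys}. The only unbounded coefficient is $\eta_if_i$, which comes from $\eta_i\pi^i$, and it cancels against $\partial_t\varpi_i=-\eta_if_i\varpi_i$. With \eqref{eq:glob} we obtain
\[
|\mathsf b|\le C\big(|\xi|+|\varsigma|+|u-\mathsf u|+|z-\mathsf z|\big)\le C(|\xi|+|\varsigma|).
\]
It\^o's formula for $e^{at}|\xi_t|^2$ with $a$ large, and localization, give $\xi=0$ and $\varsigma=0$. Thus the equilibrium uses the feedbacks \eqref{eq:fb}, and $X$ is the unique solution of \eqref{eq:sde}. \qed

\section{The risk premium}\label{sec:premium}

In this section the payoffs are \eqref{eq:comm}. We replace $(\lo_i,\sigma_i,\up_i)$ by $\eps(\lo_i,\sigma_i,\up_i)$ and let $\eps\to0$, all other parameters being fixed. For small $\eps$, Theorem \ref{thm:main} gives an equilibrium for every $\lambda$.

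\subsection{The effect of risk aversion}

We first describe the game without noise. Write $(\partial_1f_1,\partial_2f_2)^\top=\mathbf b-\mathbf Bx$ and $\mathbf K=\operatorname{diag}(k_1,k_2)$, so that
\[
\mathbf B=\begin{pmatrix}2\rho_p&-\gamma\rho_c\\-(\gamma-p_1)\rho_p&2(\gamma-p_1)\gamma\rho_c\end{pmatrix}.
\]
The matrix $\mathbf K^{-1}\mathbf B$ has two distinct positive eigenvalues; let $\Omega$ be its square root with positive eigenvalues. Then $A(t)=-\mathbf K\Omega\tanh(\Omega(T-t))$ solves $A'+A\mathbf K^{-1}A=\mathbf B$ with $A(T)=0$. Solving linear ODEs for the remaining coefficients, we obtain $y(t,x)=A(t)x+y(t,0)$ and quadratic polynomials $v_i(t,\cdot)$ such that
\begin{equation}\label{eq:det}
\begin{aligned}
\partial_ty_i+\mathbf K^{-1}y\cdot Dy_i+\partial_if_i&=0,&\qquad y_i(T,\cdot)&=\partial_ig_i,\\
\partial_tv_i+\mathbf K^{-1}y\cdot Dv_i+f_i-y_i^2/(2k_i)&=0,& v_i(T,\cdot)&=g_i .
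\end{aligned}
\end{equation}
Let $\bar x'=\mathbf K^{-1}y(t,\bar x)$ with $\bar x(0)=x_0$. Along this path set
\[
\bar y_i(t)=y_i(t,\bar x(t)),\qquad e_{ij}(t)=\partial_jv_i(t,\bar x(t)),\qquad \bar z_i=\zeta_i\big(A_{ii}-\eta_i\bar y_ie_{ii}\big),
\]
where $\zeta_i$ is the function for $\eps=1$. Thus $e_{ij}$ is the exposure of player $i$ to the state of player $j$. Define $d=(d_1,d_2)$ and $m=(m_1,m_2)$ by the linear equations
\[
d_i(t)=\int_t^T\sum_jA_{ij}\Big(\frac{d_j}{k_j}-\eta_i\bar z_j^2e_{ij}\Big)ds,\qquad m(t)=\int_0^t\mathbf K^{-1}(Am+d)\,ds,
\]
and let
\begin{equation}\label{eq:r}
r_i(\lambda)=\int_0^T\Big[\sum_j\frac{e_{ij}d_j}{k_j}-\frac{\bar y_id_i}{k_i}+\frac12\sum_j\bar z_j^2\big(\partial_{jj}v_i-\eta_ie_{ij}^2\big)-\frac{\ell_i}2(\bar z_i-\sigma_i)^2\Big]dt .
\end{equation}
All these quantities are continuous in $\lambda$.

\begin{theorem}\label{thm:exp}
As $\eps\to0$, uniformly over $\lambda$ in bounded sets and over all Nash equilibria,
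\[
J_i=v_i(0,x_0)+\eps^2r_i(\lambda)+o(\eps^2),\qquad \E[X_T]=\bar x(T)+\eps^2m(T)+o(\eps^2).
\]
\end{theorem}

The proof is in Appendix \ref{app}. We now specialize to the \emph{symmetric market}
\begin{equation}\label{eq:sym}
\rho_p=\gamma\rho_c=\rho,\quad \gamma-p_1=1,\quad p_0=2s_0+\gamma\delta,\quad k_1=k_2=k,\quad q_0=c_0=s_0/\rho .
\end{equation}
The parameters in \citet[Section 5]{ABCC} satisfy these relations. Put
\[
\omega=\sqrt{\rho/k},\qquad h(t)=\frac{\omega\sinh(\omega t)}{\cosh(\omega T)},\qquad \lambda_0=\frac{2s_0\int_0^Th\,dt}{k\int_0^T(h')^2dt}>0 .
\]

\begin{theorem}\label{thm:agree}
Assume \eqref{eq:sym}. For all small $\eps$ and every reference equilibrium, there is an agreement with $\lambda^*\in[\lambda_0/2,2\lambda_0]$. Uniformly over all such agreements, $\lambda^*\to\lambda_0$ and the risk premium equals $\eps^2\Pi+o(\eps^2)$, where
\[
\Pi=\frac{\big(r_1(0)-r_1(\lambda_0)\big)-\big(r_2(0)-r_2(\lambda_0)\big)}{2\lambda_0}-\rho\big(m_2(T)-m_1(T)\big)\Big|_{\lambda=\lambda_0}.
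\]
\end{theorem}

\begin{proof}
By symmetry, $\bar x_1=\bar x_2$. By \eqref{eq:det}, $k\bar x_1''=\rho(\bar x_1-q_0)$ and $k\bar x_1'(T)=\lambda\rho$. Hence $\bar x_i=q_0+\lambda h$ and $S(\bar x)\equiv s_0$. It follows that
\begin{equation}\label{eq:v0}
v_i(0,x_0)=s_0q_0T+\frac k2\,\lambda(\lambda_0-\lambda)\int_0^T(h')^2dt+(-1)^i\lambda s_0 .
\end{equation}
An equilibrium for $\lambda\neq0$ is an agreement exactly when $J_1+J_2=J_1^0+J_2^0$. By Theorem \ref{thm:exp} and \eqref{eq:v0}, for small $\eps$ every equilibrium has a larger payoff sum than $J^0_1+J^0_2$ if $\lambda=\lambda_0/2$, and a smaller one if $\lambda=2\lambda_0$.

Fix such an $\eps$. Let $G_n(\lambda)=-\sum_i\eta_i^{-1}\log\varphi^n_i(0,x_0)$ be the payoff sum for the $n$-th truncated system. It is continuous in $\lambda$ by Proposition \ref{prop:trunc}. By Section \ref{sec:exist}, if $\lambda_n\to\lambda$, then $(G_n(\lambda_n))$ is bounded and each of its limit points is the payoff sum of an equilibrium for $\lambda$. In particular $G_n(\lambda_0/2)>J_1^0+J_2^0>G_n(2\lambda_0)$ for large $n$. Choose $\lambda_n$ between these two quantities with $G_n(\lambda_n)=J_1^0+J_2^0$. A limit point $\lambda^*$ of $(\lambda_n)$ gives an agreement.

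For any agreement with $\lambda^*\in[\lambda_0/2,2\lambda_0]$, \eqref{eq:v0} gives $\lambda^*(\lambda_0-\lambda^*)=O(\eps^2)$, so $\lambda^*\to\lambda_0$. Finally,
\[
2F^*=(J_1^0-J_1)+(J_2-J_2^0),\qquad \E[S(X_T)]=s_0+\eps^2\rho\big(m_2(T)-m_1(T)\big)+o(\eps^2).
\]
The formula for $\Pi$ follows from Theorem \ref{thm:exp} and \eqref{eq:v0}.
\end{proof}

\subsection{Joint effect of risk aversion and volatility control cost}

\begin{corollary}\label{cor:sign}
Assume \eqref{eq:sym}, $\ell_1=\ell_2=\ell$, $\sigma_1=\sigma_2=\sigma$ and $\eta_1\ne\eta_2$. Put $a_i=\eta_is_0^2T^2$ and $L=L(s)=\ell+2\rho Ts$, and assume $\lo_i\le\ell\sigma/(\ell+2\rho T+a_i)$. Then
\[
\lim_{k\to\infty}\Pi=\frac{\sigma^2\ell^2}{4q_0}\,(a_1-a_2)\,\mathcal I,
\]
where
\begin{equation}\label{eq:I}
\mathcal I=\int_0^1\Big[\frac1{(L+a_1)(L+a_2)}+(1-s)^2\,\frac{(L+a_1+a_2)^2-a_1a_2}{(L+a_1)^2(L+a_2)^2}-\frac{s^2}{L^2}\Big]ds .
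\end{equation}
Consequently, for $k$ large enough and then $\eps$ small enough, the risk premium of every agreement in Theorem \ref{thm:agree} has
\begin{itemize}
\item[(a)] the sign of $\eta_2-\eta_1$, if $\ell+2\rho T\le\frac13\min(a_1,a_2)$;
\item[(b)] the sign of $\eta_1-\eta_2$, if $\ell\ge4\rho T+2\max(a_1,a_2)$.
\end{itemize}
\end{corollary}

\begin{proof}
As $k\to\infty$, $\int_0^Th\,dt\sim\omega^2T^2/2$ and $k\int_0^T(h')^2dt\sim\rho\omega^2T$. So $\lambda_0\to q_0T$. The ODEs that define $y,v,\bar x,d,m$ depend continuously on $(1/k,\lambda)$, including at $1/k=0$. At $1/k=0$, with $\tau=T-t$, we have $\bar x\equiv x_0$, $m\equiv0$, $v_i=\tau f_i+g_i$ and $y_i=\partial_iv_i$. Thus, for $j\ne i$,
\[
A_{ii}=\partial_{ii}v_i=-2\rho\tau,\qquad \partial_{jj}v_i=0,\qquad \bar y_i=e_{ii}=\lambda\rho,\qquad e_{ij}=s_0\tau-\lambda\rho .
\]
Let $\lambda\in\{0,q_0T\}$ and $\Gamma_i=2\rho\tau+\eta_i\lambda^2\rho^2$. By the assumption on $\lo_i$, $\bar z_i=\ell\sigma/(\ell+\Gamma_i)$, and \eqref{eq:r} becomes
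\[
r_i(\lambda)=-\frac{\sigma^2\ell^2}2\int_0^T\Big[\frac1\ell-\frac1{\ell+\Gamma_i}+\frac{\eta_i(s_0\tau-\lambda\rho)^2}{(\ell+\Gamma_j)^2}\Big]d\tau .
\]
With $\tau=Ts$,
\begin{equation}\label{eq:loss}
r_i(0)-r_i(q_0T)=\frac{\sigma^2\ell^2T}2\int_0^1\Big[\Big(\frac1L-\frac1{L+a_i}\Big)+a_i\Big(\frac{(1-s)^2}{(L+a_j)^2}-\frac{s^2}{L^2}\Big)\Big]ds .
\end{equation}
Subtracting the expressions for $i=1,2$ and dividing by $2q_0T$ gives the limit.

In case (a), let $a=\min(a_1,a_2)$. The first two fractions in \eqref{eq:I} are at most $1/a^2$ and $4/a^2$. So $3\mathcal I\le7/a^2-1/(\ell+2\rho T)^2<0$. In case (b), $L+a_i\le3\ell/2$, so $\mathcal I\ge4/(9\ell^2)-1/(3\ell^2)>0$.
\end{proof}

The two terms in \eqref{eq:loss} explain the switch. The first is the cost of the exposure to the firm's own noise that the contract creates. It increases with risk aversion, so the more risk-averse firm asks to be compensated for it. The second is the change in the risk coming from the counterparty. The contract lowers the counterparty's volatility by the factor $L/(L+a_j)$. When volatility control is cheap this reduction is large, and the more risk-averse firm pays to obtain it.

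For example, take $T=1$, $s_0=50$ and $\rho=1/2$ as in \citet{ABCC}, with $\eta_1=0.02$ and $\eta_2=0.01$. The costs $\ell=0.7$ and $\ell=5$ used there fall under (a), so in the regime of the corollary the forward price lies below the expected spot price. For $\ell\ge102$ it lies above. Passing from speculators to hedgers therefore does not, by itself, determine the sign of the premium.

\appendix

\section{Proof of Theorem \ref{thm:exp}}\label{app}

For small $\eps$, Lemma \ref{lem:bounds} and Proposition \ref{prop:ver} apply, with $\chi\equiv1$, to every equilibrium. All constants and limits below are uniform over equilibria and over bounded $\lambda$, and the constants do not depend on $\eps$. Recall that $\eps\lo_j\le z^j\le\eps\up_j$.

Let $\Upsilon_t=Y_t-y(t,X_t)$, so that $\Upsilon_T=0$. By \eqref{eq:bsde}, \eqref{eq:foc} and \eqref{eq:det},
\begin{align}
d\Upsilon^i&=-\sum_jA_{ij}\Big(\frac{\Upsilon^j}{k_j}-\eta_iz^jZ^i_j\Big)dt+\sum_j\big(U^i_j-A_{ij}z^j\big)\,dW^{\Q^i,j},\label{eq:ups}\\
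d\big(V^i-v_i(t,X)\big)&=\Big(\frac{\eta_i}2|Z^i|^2-I^i\Big)dt+\sum_j\big(Z^i_j-z^j\partial_jv_i\big)\,dW^j,\label{eq:Vv}\\
P^t_i&=v_i(t,X_t)+\int_t^TI^i_s\,ds+\sum_j\int_t^Tz^j\partial_jv_i\,dW^j,\label{eq:Pv}
\end{align}
where, with $y$ and $v$ evaluated at $(t,X_t)$,
\[
I^i=\sum_j\partial_jv_i\frac{\Upsilon^j}{k_j}-\frac{2y_i\Upsilon^i+(\Upsilon^i)^2}{2k_i}+\frac12\sum_j(z^j)^2\partial_{jj}v_i-\frac{\ell_i}2(z^i-\eps\sigma_i)^2 .
\]

\paragraph{Orders of magnitude.}
Let $\mathfrak d(t)$ be the least constant such that $|\Upsilon_s|\le\mathfrak d(t)\br{X_s}$ a.s.\ for all $s\ge t$. Let $\mathfrak h\geq0$ be the least constant such that $H^i_s\le\mathfrak h^2\br{X_s}^2$ a.s.\ for all $s$ and $i$. Both are at most $C$ by \eqref{eq:apriori}. Taking $\E_t^{\Q^i}$ in \eqref{eq:ups} and using \eqref{eq:apriori} and \eqref{eq:foll}, we get
\[
\mathfrak d(t)\le C\int_t^T\mathfrak d(s)\,ds+C\eps\mathfrak h .
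\]
By Gronwall's lemma $\mathfrak d(0)\le C\eps\mathfrak h$. Hence $|I^i_s|\le C(\eps\mathfrak h+\eps^2)\br{X_s}^2$.

The stochastic integral in \eqref{eq:Pv} has conditional mean zero under $\PP$. Under $\Q^i$ its conditional mean is $-\eta_i\E_t^{\Q^i}\int_t^T\sum_jz^j\partial_jv_i\,Z^i_j\,ds$, which is at most $C\eps\mathfrak h\br{X_t}^2$ in modulus. So both $\E_t[P^t_i]$ and $\E_t^{\Q^i}[P^t_i]$ lie within $C(\eps\mathfrak h+\eps^2)\br{X_t}^2$ of $v_i(t,X_t)$. By Jensen's inequality,
\[
\E_t^{\Q^i}[P^t_i]+H^i_t/\eta_i=V^i_t\le\E_t[P^t_i].
\]
Therefore $\mathfrak h^2\le C(\eps\mathfrak h+\eps^2)$, that is, $\mathfrak h\le C\eps$. We have proved
\begin{equation}\label{eq:orders}
|\Upsilon_t|\le C\eps^2\br{X_t},\qquad H^i_t+|I^i_t|+|V^i_t-v_i(t,X_t)|\le C\eps^2\br{X_t}^2 .
\end{equation}
By Pinsker's inequality, $\Q^i\to\PP$ in total variation. Moreover
\begin{equation}\label{eq:Xx}
d(X-\bar x)=\mathbf K^{-1}\big(A(X-\bar x)+\Upsilon\big)dt+\operatorname{diag}(z)\,dW,
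\end{equation}
so $\sup_t|X_t-\bar x(t)|\to0$ in every $L^p(\PP)$, $p<\infty$.

\paragraph{The volatilities.}
By \eqref{eq:ups}, \eqref{eq:orders} and \eqref{eq:foll},
\[
\E^{\Q^i}\int_0^T|U^i_j-A_{ij}z^j|^2dt\le C\eps^4,\qquad \E^{\Q^i}\int_0^T|Z^i|^2dt\le C\eps^2 .
\]
By \eqref{eq:orders} and the second bound, the local martingale in \eqref{eq:Vv}, divided by $\eps$, tends to zero uniformly in probability. Hence so does its quadratic variation. Since $z^j\ge\eps\lo_j$, it follows that
\[
U^i_j/z^j-A_{ij}\to0,\qquad Z^i_j/z^j-e_{ij}\to0\qquad\text{in }dt\otimes d\PP\text{-measure}.
\]
Also $Y^i-\bar y_i\to0$. The scaling of the volatility parameters turns $\zeta_i$ into $\eps\zeta_i$, so \eqref{eq:foc} reads $z^i=\eps\zeta_i(\Lambda^i/z^i)$. Thus $z^i/\eps-\bar z_i\to0$ boundedly in measure.

\paragraph{The drifts.}
The processes $z^jZ^i_j/\eps^2-\bar z_j^2e_{ij}$ tend to zero in measure and are bounded in $L^2(dt\otimes d\Q^i)$. So their $L^1(dt\otimes d\Q^i)$ norms tend to zero. Let $\Delta^i=\Upsilon^i/\eps^2-d_i$. By \eqref{eq:ups} and the equation for $d$,
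\[
\E^{\Q^i}|\Delta^i_t|\le C\int_t^T\E^{\Q^i}|\Delta_s|\,ds+o(1).
\]
The variables $\Delta_s$ are bounded in $L^2$ under $\PP$, $\Q^1$ and $\Q^2$, and these measures merge in total variation. We may therefore replace $\Q^i$ by $\PP$ at the cost of $o(1)$. Gronwall's lemma gives $\sup_t\E|\Delta_t|\to0$. Taking expectations in \eqref{eq:Xx} now proves the expansion of $\E[X_T]$.

\paragraph{The payoffs.}
Write \eqref{eq:Pv} at $t=0$ as $P_i=v_i(0,x_0)+\eps^2\xi_1+\eps\xi_2$, where $\eps\xi_2$ is the stochastic integral. Both $|\xi_1|$ and the quadratic variation associated with $\xi_2$ are at most $C(1+R_0)$. By \eqref{eq:apriori}, $\E[e^{c(|\xi_1|+|\xi_2|)}]\le C$ for some $c>0$. Taylor's formula gives
\[
J_i=v_i(0,x_0)+\eps^2\Big(\E[\xi_1]-\frac{\eta_i}2\,\E[\xi_2^2]\Big)+O(\eps^3).
\]
By It\^o's isometry, the term in parentheses equals
\[
\eps^{-2}\,\E\int_0^T\Big(I^i-\frac{\eta_i}2\sum_j(z^j\partial_jv_i)^2\Big)dt .
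\]
After division by $\eps^2$ the integrand is at most $C\br{X}^2$ in modulus, hence uniformly integrable. By the limits above, its difference from the integrand of \eqref{eq:r} tends to zero in measure. So this term equals $r_i(\lambda)+o(1)$. \qed

\end{document}
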